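\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ind}{\mathbf{1}}

\title{A short derivation of the variance component formula\\ for extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to measure the influence of a player, or of chance, on a game is by the variance in the outcome that its actions explain. Cloud and Laber found a closed form for this variance and proved it by induction over subtrees. We give a direct proof in the same generality. A telescoping product splits the conditional mean of the outcome into uncorrelated terms, one for each information state, and the formula is the sum of their variances. A small example shows the terms explicitly.
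\end{abstract}

\section{Introduction}

How much of a win is owed to the cards? The question matters to those who design games \cite{elias} and to those who must decide whether poker is gambling \cite{levitt}. Cloud and Laber \cite{cloud} approach it through the variance of the expected outcome given all the actions of one player, who may be chance. Their main result writes this \emph{variance component} as a sum over that player's information states. Their proof, the only one we know of, attaches random variables to subtrees, shows that different subtrees give independent variables, and applies the law of total variance inductively down the tree.

Related decompositions are familiar in sequential decision making. The variance of a return can be computed recursively from local variances \cite{sobel,li}, as can the variance of a sampled value in a game tree \cite{davis}. Farina, Schmucker and Sandholm \cite{farina} give recursions for the second moments of a pure strategy drawn from a behavioral one. Closest to our argument is the performance difference lemma of Kakade and Langford \cite{kakade}, which expresses the gap in value between two policies as a weighted sum of advantages. Its counterpart for games underlies counterfactual regret minimization \cite{zinkevich} (see also \cite[Lemma E.1]{bai}), and Pan and Sch\"olkopf \cite{pan} use a version along single trajectories to separate skill from luck.

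Our observation is that when a behavioral strategy is compared with a pure strategy drawn from it, the terms of the performance difference are uncorrelated, and their variances are exactly the summands of Cloud and Laber. Neither the performance difference identity nor the orthogonality argument, which is the usual one for martingale differences, is a new idea. What we contribute is the resulting proof. We derive both steps from the definitions, and no result from the works above is assumed.

The proof needs no subtree variables, no conditional variances and no induction over the tree. It covers every finite game of perfect recall, with any number of players and arbitrary rewards. The formula is stated in Section~\ref{sec:decomp}, and Appendix~\ref{app:proof} contains the whole proof.

\section{Extensive-form games}

We keep the notation of \cite{cloud} where possible. A game is a finite rooted tree. Each internal node belongs to one of the players $1,\dots,n$ or to the chance player $\mathrm c$, and the edges leaving it are that player's actions. A path from the root to a leaf is a \emph{terminal history}. The set of these is $\Z$, and $r:\Z\to\mathbb R$ is the reward under study, which may be that of any player.

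The nodes of player $i$ are partitioned into a set $\U^i$ of \emph{information states}; those of chance are singletons. All nodes in a state $u$ offer the same actions $\A(u)$. A \emph{move} of player $i$ is a pair $(u,a)$ with $u\in\U^i$ and $a\in\A(u)$. Let $\Z(u)$ be the set of terminal histories that visit $u$, and $\Z(ua)$ the set of those that take $a$ there.

\emph{Perfect recall} means that every path to a state $u\in\U^i$ contains the same sequence of earlier moves of player $i$. We call these the moves \emph{leading to} $u$, and their number the \emph{depth} of $u$. Depth increases strictly from each of the player's moves to the next, so no history visits a state twice.

\section{Variance components of game outcomes}\label{sec:decomp}

\subsection{Actions as random variables}

Every information state $u$, visited or not, carries a random action $A(u)\in\A(u)$. Following these actions from the root produces a terminal history $Z$ and an outcome $Y=r(Z)$. Fix a player $i$, possibly chance, and put $\bA^i=[A(u)]_{u\in\U^i}$. The assumptions are those of \cite{cloud}:
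\begin{enumerate}
\item[(i)] Player $i$ uses a behavioral strategy $\pi^i$: the $A(u)$, $u\in\U^i$, are mutually independent, and $P[A(u)=a]=\pi^i(a|u)$.\footnote{The wording in \cite{cloud} is pairwise, but the derivation there uses mutual independence, the usual meaning of a behavioral strategy, when it multiplies action probabilities along a history.}
\item[(ii)] The collection of all other actions is independent of $\bA^i$. Its joint distribution is otherwise arbitrary.
\end{enumerate}

Let $I^i_z$ indicate that player $i$ selects all of its moves along $z$, and let $J_u$ indicate that it selects all of its moves leading to $u\in\U^i$. By (i), the means $\eta^i(z)=E(I^i_z)$ and $\eta^i(u)=E(J_u)$ are the products of $\pi^i(a|u')$ over the moves $(u',a)$ in question. Empty products equal $1$. Let $\eta^{-i}(z)$ be the probability that the other players select all of their moves along $z$. By (ii), $\eta(z)=P(Z=z)$ equals $\eta^i(z)\,\eta^{-i}(z)$. For $u\in\U^i$ and $a\in\A(u)$, set
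\begin{align*}
\eta(u)&=P[Z\in\Z(u)], & \eta^{-i}(u)&=\eta(u)/\eta^i(u),\\
v(u)&=E[Y\mid Z\in\Z(u)], & q(u,a)&=E[Y\mid Z\in\Z(ua)].
\end{align*}
Histories with $\eta(z)=0$, states with $\eta(u)=0$ and actions with $\pi^i(a|u)=0$ almost surely do not occur in play. They carry zero weight and are omitted from all sums, so every denominator below is positive. Identities between random variables hold almost surely.

\subsection{The variance component formula}

The variance component of player $i$ is the variance $V[E(Y|\bA^i)]$. The theorem of Cloud and Laber \cite[eq.~(3.2)]{cloud} states that, under (i) and (ii),
\begin{equation}\label{eq:main}
V[E(Y|\bA^i)]=\sum_{u\in\U^i}\bigg(\sum_{a\in\A(u)}q(u,a)^2\,\pi^i(a|u)-v(u)^2\bigg)\,\eta^{-i}(u)\,\eta(u).
\end{equation}
In Appendix~\ref{app:proof} we obtain \eqref{eq:main} by showing that
\begin{equation}\label{eq:expansion}
E(Y|\bA^i)-E(Y)=\sum_{u\in\U^i}D_u,\qquad\text{where}\quad D_u=\eta^{-i}(u)\,J_u\,\big[q(u,A(u))-v(u)\big],
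\end{equation}
and that the $D_u$ are orthogonal.

The formula also yields the estimator proposed in \cite{cloud}. Write the summand of \eqref{eq:main} as $\phi(u)\,\eta(u)$, and suppose that $\phi$ is known. If $Z_1,\dots,Z_\nu$ are independent plays of the game, then
\begin{equation}\label{eq:estimator}
\frac1\nu\sum_{k=1}^{\nu}\ \sum_{u\in\U^i}\phi(u)\,\ind[Z_k\in\Z(u)]
\end{equation}
is unbiased and strongly consistent for the variance component; see Appendix~\ref{app:consistency}.

\section{A game with two decisions}

At a state $u_1$, player $i$ either stops with reward $0$ (action $0$) or continues (action $1$). If the player continues, chance ends the game with reward $0$ with probability $1-p$, where $0<p\le1$. Otherwise the player arrives at $u_2$, chooses $0$ or $1$, and receives the number chosen. Let $B_1=A(u_1)$ and $B_2=A(u_2)$ be independent fair bits, so that $E(Y|\bA^i)=pB_1B_2$.

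At the first state, $J_{u_1}=\eta^{-i}(u_1)=1$ and $q(u_1,a)=ap/2$. At the second, $J_{u_2}=B_1$, $\eta^{-i}(u_2)=p$ and $q(u_2,a)=a$. The expansion \eqref{eq:expansion} reads
\[
pB_1B_2-\tfrac p4=\tfrac p2\big(B_1-\tfrac12\big)+pB_1\big(B_2-\tfrac12\big).
\]
The two terms are dependent, since the second vanishes exactly when the first is negative. They are nevertheless uncorrelated, and their variances $p^2/16$ and $p^2/8$ add up to $V(pB_1B_2)=3p^2/16$.

\section{Discussion}

The example shows why the induction can be dropped. Independence is available only between separate subtrees, so an argument built on it must proceed one level at a time. Orthogonality holds for every pair of states, even when one follows the other, so all levels can be summed at once.

The expansion also accounts for the weight in \eqref{eq:main}. Each $D_u$ is the advantage of the action chosen at $u$, multiplied by $\eta^{-i}(u)J_u$, the probability of visiting $u$ given $\bA^i$. Squaring this multiplier squares the other players' share but leaves the indicator $J_u$ unchanged. Its second moment is therefore $\eta^{-i}(u)^2\eta^i(u)=\eta^{-i}(u)\,\eta(u)$.

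\begin{thebibliography}{99}

\bibitem{sobel} M.~J. Sobel. The variance of discounted Markov decision processes. \emph{Journal of Applied Probability} 19 (1982), 794--802.

\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{zinkevich} M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. \emph{NIPS}, 2007.

\bibitem{elias} G.~S. Elias, R. Garfield and K.~R. Gutschera. \emph{Characteristics of Games}. MIT Press, 2012.

\bibitem{levitt} S.~D. Levitt and T.~J. Miles. The role of skill versus luck in poker: evidence from the World Series of Poker. \emph{Journal of Sports Economics} 15 (2014), 31--44.

\bibitem{cloud} A. Cloud and E. Laber. Variance decompositions for extensive-form games. arXiv:2009.04834, 2020.

\bibitem{davis} T. Davis, M. Schmid and M. Bowling. Low-variance and zero-variance baselines for extensive-form games. \emph{ICML}, 2020. arXiv:1907.09633.

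\bibitem{farina} G. Farina, R. Schmucker and T. Sandholm. Bandit linear optimization for sequential decision making and extensive-form games. \emph{AAAI}, 2021. arXiv:2103.04546.

\bibitem{bai} Y. Bai, C. Jin, S. Mei and T. Yu. Near-optimal learning of extensive-form games with imperfect information. \emph{ICML}, 2022. arXiv:2202.01752.

\bibitem{pan} H.-R. Pan and B. Sch\"olkopf. Skill or luck? Return decomposition via advantage functions. \emph{ICLR}, 2024. arXiv:2402.12874.

\bibitem{li} Y. Li. The variance of thought: policy variance, critical forks, and local credit assignment. arXiv:2608.22467, 2026.

\end{thebibliography}

\appendix

\section{Derivation of the variance component formula}\label{app:proof}

Whether $u\in\U^i$ is visited is decided by actions at other states, which are jointly independent of $A(u)$. So $P[Z\in\Z(ua)]=\eta(u)\,\pi^i(a|u)$, and the definitions of $q$ and $v$ give
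\begin{equation}\label{eq:q}
\sum_{z\in\Z(ua)}r(z)\,\eta(z)=\eta(u)\,\pi^i(a|u)\,q(u,a),\qquad v(u)=E[q(u,A(u))].
\end{equation}

\paragraph{Expansion.}
Apply the identity $x_1\cdots x_m-1=\sum_{j}x_1\cdots x_{j-1}(x_j-1)$ to the ratios $\ind[A(u)=a]/\pi^i(a|u)$ for the successive moves $(u,a)$ of player $i$ along a history $z$. By perfect recall the ratios before $u$ multiply to $J_u/\eta^i(u)$, so
\[
\frac{I^i_z}{\eta^i(z)}-1=\sum_{(u,a):\,z\in\Z(ua)}\frac{J_u}{\eta^i(u)}\bigg(\frac{\ind[A(u)=a]}{\pi^i(a|u)}-1\bigg).
\]
Multiply by $r(z)\,\eta(z)$ and sum over $z$. The left side becomes $\sum_z r(z)\,\eta^{-i}(z)\,I^i_z-E(Y)$, which is $E(Y|\bA^i)-E(Y)$ by (ii). By \eqref{eq:q}, the right side becomes
\[
\sum_{u}\eta^{-i}(u)\,J_u\sum_{a}\big(\ind[A(u)=a]-\pi^i(a|u)\big)\,q(u,a)=\sum_uD_u .
\]
This proves \eqref{eq:expansion}.

\paragraph{Orthogonality.}
Take $u\ne u'$ in $\U^i$, with $u$ at least as deep as $u'$. Neither $J_u$ nor $D_{u'}$ involves $A(u)$. By (i), the mean-zero factor $q(u,A(u))-v(u)$ is then independent of $J_uD_{u'}$, so $E(D_uD_{u'})=0$. Since $J_u^2=J_u$ is independent of $A(u)$,
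\[
V[E(Y|\bA^i)]=\sum_uE(D_u^2)=\sum_u\eta^{-i}(u)^2\,\eta^i(u)\,V[q(u,A(u))].
\]
This is \eqref{eq:main}, because $\eta^{-i}(u)\,\eta^i(u)=\eta(u)$ and $q(u,A(u))$ has mean $v(u)$. \hfill$\square$

\section{Consistency of the estimator}\label{app:consistency}

The inner sums in \eqref{eq:estimator} are independent, identically distributed and bounded. Their common mean is $\sum_u\phi(u)\,\eta(u)$, which equals $V[E(Y|\bA^i)]$ by \eqref{eq:main}. The estimator is therefore unbiased, and it converges almost surely to this value by the strong law of large numbers. \hfill$\square$

\end{document}
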